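# HOW MANY STEPS OF Φ-DIVERGENCE PROJECTION PURSUIT CAN BE TESTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit approximates a density $f$ on $\mathbb R^d$ by correcting one marginal at a time. Touboul (2009) chooses the directions by minimising a $\Phi$-divergence and proposes a test of the hypothesis that $f$ has been reached after $k$ steps. We determine for which $k$ such tests exist without smoothness assumptions on the null densities. We take $d\ge2$, a Gaussian initial density with the known mean and covariance of $f$, and any strictly convex $C^1$ generator of the divergence. A test of level $\alpha$ can have power above $\alpha$ somewhere if and only if $k\le d$. Tests of pointwise asymptotic level $\alpha$ can be consistent against all smooth densities with no finite ridge factorisation if and only if $k\le2$. Both lower bounds use continuous, positive, bounded densities on which the greedy algorithm itself stops exactly.

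## 1. Outline of the article

An iterative method for finding structure in a density needs a rule for deciding that none is left. This article studies how many steps can be taken before that decision becomes statistically impossible.

### 1.1. Huber's and Touboul's approaches

Friedman, Stuetzle and Schroeder (1984) and Huber (1985) start from a Gaussian density $g$. Each step replaces a one-dimensional marginal of the current approximation by that of $f$, in a direction selected by relative entropy. Zhu (2004) showed that the forward and backward versions of this scheme differ. We consider the forward, or synthetic, version.

Touboul (2009) selects the direction with a general $\Phi$-divergence. If $g^{(k)}$ is the $k$-th approximation, his stopping rule is a test of
$$\Phi(g^{(k)},f)=0. \tag{1.1}$$
It rests on a $\sqrt n$ normal limit, stated for each fixed $k$ in his Theorem 3.5 and Corollary 3.2. His test for copulas is the case $k=d$. His hypotheses include positivity and boundedness of $f$, and also differentiability of the criterion in the direction.

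### 1.2. Known limits of testing

Tests for the dimension of the non-Gaussian part of a distribution are given by Virta, Nordhausen and Oja (2016) and Nordhausen et al. (2017). We know of no lower bound for testing (1.1).

The closest impossibility results concern conditional independence. Shah and Peters (2020) proved that a valid test of it has no power. Sutherland (2026) showed that pointwise asymptotic validity already excludes consistency. Our two lower bounds have conclusions of these two types. Dembo and Peres (1994) and Boeken et al. (2026) give general topological criteria for testability.

These results do not settle (1.1). In the plane our null densities are three-factor products with no conditioning variable. Moreover, (1.1) describes the path of a greedy algorithm, so it demands more than a factorisation.

### 1.3. Proposal

We show that (1.1) has two sharp thresholds. Consistency against all smooth non-factorisable alternatives is lost at the third step, in every dimension $d\ge2$. All finite-sample power is lost at step $d+1$. The following example shows the mechanism.

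**Example 1.1.** In the plane, consider
$$g(x)\big(1+\tfrac12\cos x_1\cos Nx_1\big)\big(1+\tfrac12\cos x_2\cos Nx_2\big)\big(1+\tfrac12\cos N(x_1+x_2)\big).$$
This is $g$ times three ridge functions. Averaging over large $N$ leaves $g(x)(1+\frac1{32}\cos x_1\cos x_2)$, which has no finite ridge factorisation.

The algorithm has no reason to stop on this example. Most of our work consists in making the moments and marginals exact, and in forcing the criterion to attain its global minimum at prescribed directions.

Section 2 fixes the model and Section 3 states the results. The proofs are in the appendices. They use the classical mixture method for lower bounds, Riesz products, and an iteration over sample sizes in the spirit of Devroye and Lugosi (2002).

## 2. The algorithm

### 2.1. The model

Throughout, $d\ge2$, $\gamma$ is the standard normal density on $\mathbb R$, and $g=\gamma^{\otimes d}$. A density is *standardised* if it has mean zero and identity covariance. The algorithm is affine equivariant, so working with standardised densities amounts to knowing the mean and covariance.

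We fix a strictly convex function $\varphi\in C^1(0,\infty)$ with $\varphi(1)=0$. For positive densities put
$$\Phi(q,f)=\int\varphi(q/f)\,f .$$
This covers the Cressie–Read family. Huber's criterion corresponds to $\varphi(z)=z-1-\log z$.

Write $q_a$ for the density of $a^\top X$ when $X$ has density $q$. Given a positive density $f$, the *replacement along* $a\ne0$ is
$$R_aq(x)=q(x)\,\frac{f_a(a^\top x)}{q_a(a^\top x)} .$$
A *run* is a sequence with $g^{(0)}=g$ and
$$a_j\in\arg\min_{a\ne0}\Phi(R_ag^{(j-1)},f),\qquad g^{(j)}=R_{a_j}g^{(j-1)} .$$

### 2.2. Null hypotheses and alternatives

A density $f$ is *regular* if it is continuous and $f/g$ is bounded above and away from zero. The null hypotheses are:

- $\mathcal S_k$, the positive standardised densities for which some run has $g^{(k)}=f$. These classes increase with $k$.
- $\mathcal S_k^*$, the regular members of $\mathcal S_k$ for which every run first reaches $f$ at step $k$.

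Our tests are valid on all of $\mathcal S_k$, and our lower bounds use only $\mathcal S_k^*$. Thus tie-breaking plays no part.

Let $\mathcal P_k$ be the set of densities $g(x)\prod_{j\le k}r_j(a_j^\top x)$ with arbitrary directions and positive Borel factors. Clearly $\mathcal S_k\subset\mathcal P_k$. Let $\mathcal A$ be the set of $C^\infty$ regular standardised densities that lie at positive $L^1$ distance from each $\mathcal P_k$. It is non-empty by Lemmas C.1 and C.3.

We need three more classes, with $k\le d$:

- $\mathcal C_k$, the densities equal to $h\otimes\gamma^{\otimes(d-k)}$ in some orthonormal coordinates, where $h$ is a density on $\mathbb R^k$;
- $\mathcal I_k$, the members of $\mathcal C_k$ for which $h$ can be taken to be a product of univariate densities;
- $\mathcal N$, the densities with $f_b=\gamma$ for some unit vector $b$.

A *test* is a measurable function $\psi_n:(\mathbb R^d)^n\to[0,1]$. Its rejection probability for an i.i.d. sample from $f$ is $E_f\psi_n$. It has *level* $\alpha$ on a class if $E_f\psi_n\le\alpha$ throughout that class.

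## 3. Results

### 3.1. A stopping rule for the first $d$ steps

Early termination is restrictive, however the directions are chosen.

**Proposition 3.1.** *Suppose that $k$ replacements take $g$ to a positive density $f$, where $1\le k\le d$. Then $f\in\mathcal C_k$ and $f\in\mathcal I_d\cup\mathcal N$. If $k\le2$, then $f\in\mathcal I_k$.*

**Theorem 3.1.** *Let $1\le k\le d$ and $0<\alpha<1$. There are tests $\psi_n$ of level $\alpha$ on $\mathcal S_k$ such that $E_p\psi_n\to1$ for every density $p\notin\mathcal C_k\cap(\mathcal I_d\cup\mathcal N)$. If $k\le2$, this convergence holds for every $p\notin\mathcal I_k$, and hence for every $p\in\mathcal A$.*

For example, these tests detect every spherical non-Gaussian density. Such a density has no Gaussian projection, and by Maxwell's theorem it is not a product.

### 3.2. Beyond the $d$-th step

With one additional step, the null hypothesis can imitate any $k$-dimensional structure.

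**Theorem 3.2.** *Let $2\le k\le d$ and let $p\in\mathcal C_k$ be standardised. For every $n$ and every test $\psi_n$,*
$$E_p\psi_n\le\sup_{f\in\mathcal S^*_{k+1}}E_f\psi_n .$$
*In particular, a test of level $\alpha$ on $\mathcal S^*_{d+1}$ has power at most $\alpha$ against every standardised density.*

### 3.3. Asymptotic inference at the third step

A test calibrated by a limit law usually claims only *pointwise asymptotic level* $\alpha$: for each fixed null density, $\limsup_nE_f\psi_n\le\alpha$. The next theorem addresses this weaker requirement.

**Theorem 3.3.** *For every sequence of tests $(\psi_n)$ there is a single density $f\in\mathcal S_3^*$ such that*
$$\limsup_nE_f\psi_n\ \ge\ \inf_{p\in\mathcal A}\ \limsup_nE_p\psi_n .$$

Theorems 3.1–3.3 give both thresholds.

**Corollary 3.1.** *Let $k\ge1$ and $0<\alpha<1$.*

1. *Some test of level $\alpha$ on $\mathcal S_k$ has power above $\alpha$ at some standardised density if and only if $k\le d$.*
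2. *Some sequence of tests of pointwise asymptotic level $\alpha$ on $\mathcal S_k$ is consistent against all of $\mathcal A$ if and only if $k\le2$.*

Applying Theorem 3.3 to $\psi_n=\mathbf 1\{W_n>b_n\}$ gives a statement about rates.

**Corollary 3.2.** *Let $W_n$ be statistics such that, for each $p\in\mathcal A$, there is $c>0$ with $P_p(W_n>c)\to1$. For every positive sequence $b_n\to0$, there is $f\in\mathcal S_3^*$ with $\limsup_nP_f(W_n>b_n)=1$.*

**Remark 3.1.** For $k\ge3$, the criterion $\Phi(g^{(k)},f)$ vanishes on $\mathcal S_3^*$ and is positive on $\mathcal A$, whatever the run. A consistent estimator of it therefore has no rate, $\sqrt n$ or slower, that holds at every null density. This includes the criterion behind Touboul's copula test when $d\ge3$. We do not claim that our densities satisfy his differentiability hypotheses. The conclusion is that no statistic allows those hypotheses to be replaced by continuity, positivity and boundedness.

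### 3.4. The effect of a Lipschitz assumption

Let $\mathcal T(B,L)$ consist of the members of $\mathcal S_{d+1}$ of the form
$$f(x)=r(x_1+\dots+x_d)\prod_jf_j(x_j),$$
where the $f_j\le B\gamma$ are the marginals of $f$, and $r\le B$ is $L$-Lipschitz. Let $n(p,B,L)$ be the least sample size at which some test has level $1/4$ on $\mathcal T(B,L)$ and power at least $3/4$ at $p$.

**Theorem 3.4.** *For every $p\in\mathcal A$ and every $B$, we have $n(p,B,L)=O(\log L)$ as $L\to\infty$. There are $p\in\mathcal A$, $B$ and $c>0$ such that $n(p,B,L)\ge c\log L$ for all large $L$.*

## Conclusion

With a Gaussian initial density, the stopping hypothesis can be tested with some power up to step $d$, and consistently against all of $\mathcal A$ up to step two. Neither limit depends on the strictly convex $C^1$ generator. Non-Gaussian elliptical initial densities, which Touboul also considers, are not covered here.

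## Appendix A. Reminders and useful lemmas

We write $\hat u(\lambda)=\int e^{\mathrm i\lambda t}u(t)\,dt$, and similarly on $\mathbb R^d$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. The letter $\omega$ denotes a positive integer multiple of $2\pi$. We use the elementary bound
$$\sum_{m\in\mathbb Z}e^{-(\lambda+m\Omega)^2/2}\le2\qquad(\lambda\in\mathbb R,\ \Omega\ge2\pi). \tag{A.1}$$

### A.1. Φ-divergences

For $A>1$ put $\Phi_A=(\varphi(A)+A\varphi(1/A))/(A+1)$. This is the value at $1$ of the chord of $\varphi$ over $[1/A,A]$, so it is strictly increasing in $A$.

**Lemma A.1.** *Let $q,f$ be positive densities. If $1/A\le q/f\le A$, then $\Phi(q,f)\le\Phi_A$. If a set $E$ satisfies $\int_Eq\le1/(A+1)$ and $\int_{E^c}f\le1/(A+1)$, then $\Phi(q,f)\ge\Phi_A$.*

*Proof.* For the first claim, bound $\varphi$ by its chord. For the second, put $\beta=1/(A+1)$ and
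$$c=\frac{1-2\beta}{\int_E(f-q)}\in(0,1],\qquad \chi=\beta+c\Big(\mathbf 1_E-\int_Eq\Big).$$
Then $0\le\chi\le1$, $\int\chi q=\beta$ and $\int\chi f=1-\beta$. Apply Jensen's inequality to the measures $\chi f$ and $(1-\chi)f$, and add. ∎

### A.2. Averaging over frequencies

Densities $f_N$, defined for all large integers $N$, form an *oscillating family* if
$$f_N(x)=\sum_{m\in M}c_m(x)e^{\mathrm iN\omega m^\top x}.$$
Here $M\subset\mathbb Z^d$ is finite and contains $0$, the $c_m$ do not depend on $N$, and $|c_m|\le C_0g$. We call $c_0$ the *average* of the family.

**Lemma A.2.** *For every $n$, and every integer $T$ large enough for the terms to be defined,*
$$\Big\|\frac1T\sum_{T<N\le2T}f_N^{\otimes n}-c_0^{\otimes n}\Big\|_1\le(C_0|M|)^n\sqrt{2/T}.$$

*Proof.* Expand the tensor power. Each term other than $c_0^{\otimes n}$ contributes at most $C_0^n\,E|T^{-1}\sum_Ne^{\mathrm iN\omega Z}|$, where $Z$ is centred normal with variance at least one. The second moment of this sum is at most $T^{-2}\sum_{N,N'}e^{-(N-N')^2\omega^2/2}\le2/T$. ∎

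### A.3. Sets with small Fourier coefficients

**Lemma A.3.** *Let $0<\sigma<1$ and $\zeta>0$. There are a set $S\subset\mathbb T$ and a trigonometric polynomial $w$ of mean one such that all Fourier coefficients of $\mathbf 1_S-\sigma$ have modulus at most $\zeta$, and*
$$\sigma\le w\le2/\sigma,\qquad\int_{S^c}w\le2\sigma .$$

*Proof.* Assume $\zeta\le\sigma/2$. Divide $\mathbb T$ into $Q$ equal arcs, and select them using independent Bernoulli($\sigma$) variables $\xi_j$. Every Fourier coefficient is bounded by one of the $Q$ numbers $Q^{-1}|\sum_j(\xi_j-\sigma)e^{2\pi\mathrm imj/Q}|$. By Hoeffding's inequality their maximum exceeds $\zeta$ with probability at most $4Qe^{-Q\zeta^2}$. For large $Q$ this gives $S$, and its measure satisfies $|S|\ge\sigma/2$. Take for $w$ a Fejér mean of high order of $\sigma+(1-\sigma)\mathbf 1_S/|S|$. ∎

## Appendix B. Study of the criterion

Fix $2\le k\le d$. A *system bounded by $B\ge2$* consists of a continuous function $r$ and continuous densities $u_1,\dots,u_k$ on $\mathbb R$ with two properties. First, $r$ and the $u_j/\gamma$ take values in $[1/B,B]$. Second, with $u_j=\gamma$ for $j>k$,
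$$f(x)=r(x_1+\dots+x_k)\prod_{j=1}^du_j(x_j) \tag{B.1}$$
is a standardised density whose marginals are the $u_j$.

Put $q^0=g$. For $1\le j\le k$ put
$$q^j(x)=\prod_{i\le j}u_i(x_i)\prod_{i>j}\gamma(x_i),\qquad J_j(a)=\Phi(R_aq^{j-1},f).$$
Then $R_{e_j}q^{j-1}=q^j$ and $R_{e_1+\dots+e_k}q^k=f$. Since $\Phi(q,f)=0$ only when $q=f$, we obtain:

**(B.2)** *If $r$ is not constant and, for each $j\le k$, the minimisers of $J_j$ are exactly the non-zero multiples of $e_j$, then $f\in\mathcal S^*_{k+1}$.*

For $q=q^{j-1}$, the ratio $f_a/q_a$ is a conditional expectation of $f/q$. It therefore lies in $[B^{-d-1},B^{d+1}]$.

### B.1. Directions close to an axis

Write $\operatorname{osc}(r,s)=\sup_{|t-t'|\le s}|r(t)-r(t')|$.

**Lemma B.1.** *For all $B\ge2$ and $\beta>0$ there is $\varepsilon(B,\beta)>0$, depending also on $d$ and $\varphi$, with the following property. Consider a system bounded by $B$, an index $j\le k$ and a non-zero vector $\tau\perp e_j$. Suppose that*
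$$|\tau|+\operatorname{osc}(r,|\tau|)\le\varepsilon(B,\beta),\qquad|\hat u_j(\lambda)|\ge\beta\ \text{ for some }\lambda\ge1/|\tau| .$$
*Then $J_j(e_j+\tau)>J_j(e_j)$.*

*Proof.* Constants $C$ depend only on $B,d,\varphi$. Write $x=(t,y)$ with $t=x_j$, and let $a=e_j+\tau$. Then
$$q:=q^{j-1}=\gamma(t)\nu(y),\qquad f=u_j(t)\nu(y)H(t,y),$$
where $H$ depends on $t$ only through $r$. The ratio of $\nu$ to $\gamma^{\otimes(d-1)}$ lies in $[B^{-d},B^d]$. Put
$$G=R_aq,\qquad G_0=u_j(t)\nu(y),\qquad\tilde G=f_a(t+\tau^\top y)\nu(y).$$
Since $q_a(v)=\int\gamma(v-\tau^\top y')\nu(y')\,dy'$, we have
$$\|G-\tilde G\|_1\le B^{d+1}\iint|\gamma(t)-q_a(t+\tau^\top y)|\,\nu(y)\,dt\,dy\le C|\tau|. \tag{B.3}$$

We compare $\varphi$ with its tangents, as in the dual representation of divergences used by Touboul. Let $\Gamma(z,z')=\varphi(z)-\varphi(z')-\varphi'(z')(z-z')\ge0$ and $\Theta=\varphi'(1/H)$. Then
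$$J_j(a)-J_j(e_j)=\int f\,\Gamma(G/f,G_0/f)+\int\Theta\,(G-G_0). \tag{B.4}$$

*The second term is small.* Let $(U,Y')\sim f$ and $Y\sim\nu$ be independent. Then
$$\int\Theta\,(\tilde G-G_0)=E\big[\Theta(U+\tau^\top(Y'-Y),Y)-\Theta(U,Y)\big].$$
The values of $H$ at these two points differ by at most $B^d(1+|Y'-Y|)\operatorname{osc}(r,|\tau|)$, and $E|Y'-Y|\le C$. The function $z\mapsto\varphi'(1/z)$ is bounded and uniformly continuous on $[B^{-d-1},B^{d+1}]$. Together with (B.3), this shows that the second term of (B.4) tends to zero with $|\tau|+\operatorname{osc}(r,|\tau|)$, uniformly over systems bounded by $B$.

*The first term is bounded below.* For each $y$,
$$\int|f_a(t+\tau^\top y)-u_j(t)|\,dt\ge\big|\hat f_a(\lambda)-e^{\mathrm i\lambda\tau^\top y}\hat u_j(\lambda)\big|.$$
Let $Z,Z'$ be independent centred normal variables of variance $\lambda^2|\tau|^2\ge1$. For every $c\in\mathbb C$,
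$$E|c-e^{\mathrm iZ}|\ge\tfrac12E|e^{\mathrm iZ}-e^{\mathrm iZ'}|\ge\tfrac14E|e^{\mathrm iZ}-e^{\mathrm iZ'}|^2\ge\tfrac12(1-e^{-1})>\tfrac14 .$$
Hence $\|\tilde G-G_0\|_1\ge\beta B^{-d}/4$. For small $|\tau|$, (B.3) gives $\|G-G_0\|_1\ge c_1:=\beta B^{-d}/8$.

Both $G/f$ and $G_0/f$ lie in $[B^{-2d-2},B^{2d+2}]$. They therefore differ by at least $c_1/2$ on a set of $f$-probability at least $c_1B^{-2d-2}/2$. By strict convexity and compactness, the first term of (B.4) is at least a positive constant depending only on $B,\beta,d,\varphi$. ∎

### B.2. Directions far from an axis

**Lemma B.2.** *For all $B\ge2$, $c>0$ and $0<\sigma<1$ there is $\zeta(B,c,\sigma)>0$ with the following property. Let all Fourier coefficients of $\mathbf 1_S-\sigma$ have modulus at most $\zeta$, and let $E=\{x:N\omega x_j\in S\}$ with $N\ge1$ and $j\le k$. For every system bounded by $B$ and every unit vector $a$ with $\max_{i\ne j}|a_i|\ge c$,*
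$$\int_ER_aq^{j-1}\le2\sigma .$$

*Proof.* Put $q=q^{j-1}$ and $v(t)=\mathbf 1_S(N\omega t)-\sigma$. Let $\Psi$ be the density of the image of the signed measure $v(x_j)q(x)\,dx$ under $x\mapsto a^\top x$. Then
$$\Big|\int_ER_aq-\sigma\Big|=\Big|\int\frac{f_a}{q_a}\Psi\Big|\le B^{d+1}\|\Psi\|_1 .$$
Expanding $v$ in its Fourier series and using (A.1) gives $|\widehat{v\gamma}|\le2\zeta$.

Choose $i\ne j$ with $|a_i|\ge c$, and let $u$ be the $i$-th factor of the product density $q$. Then $|\hat\Psi(\lambda)|\le2\zeta|\hat u(a_i\lambda)|$, so $\|\Psi\|_2\le2\zeta Bc^{-1/2}$ by Plancherel's theorem. Also $|\Psi|\le q_a\le B^d\gamma$. Hence, for every $R>0$,
$$\|\Psi\|_1\le2\zeta B\sqrt{2R/c}+B^d\int_{|t|>R}\gamma .$$
Choose $R$ large, and then $\zeta$ small. ∎

## Appendix C. Construction of the null densities

### C.1. Exact moments and marginals

For $\kappa\in\{0,1,2\}$ and $m\in\mathbb Z$, put
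$$M_\kappa(u,m)=\int t^\kappa e^{\mathrm im\omega t}u(t)\,dt .$$
We say that $u$ has *degree at most $D$* if these numbers vanish for $|m|>D$.

**Lemma C.1.** *Let $u$ be a smooth positive density equal to a constant multiple of $\gamma$ outside a compact set. For large $\omega$ there is a smooth density $u^\omega$ of degree zero, with the same first two moments, such that $\sup|u^\omega-u|/\gamma\to0$ as $\omega\to\infty$.*

*Proof.* Convolve three copies of $\mathbf 1_{[0,1]}$ with a smooth compactly supported density. The Fourier transform of the result vanishes to order three on $2\pi\mathbb Z\setminus\{0\}$. Linear combinations of three distinct translates give functions $\chi_0,\chi_1,\chi_2$ with the same property and with $\int t^{\kappa'}\chi_\kappa=\mathbf 1\{\kappa=\kappa'\}$ for $\kappa'\le2$. Set
$$u^\omega(t)=u(t)-\sum_{\kappa=0}^2\chi_\kappa(t)\sum_{m\ne0}M_\kappa(u,m)e^{-\mathrm im\omega t}.$$
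Then $M_\kappa(u^\omega,m)=M_\kappa(u,m)\mathbf 1\{m=0\}$. The correction is real and is supported in a fixed compact set. As $u$ is a Schwartz function, the correction is smooth and tends to zero uniformly. ∎

We call $(r,u_1,\dots,u_k)$ *admissible of degree at most $D$* if:

1. each $u_j$ is a smooth density of degree at most $D$, with $u_j/\gamma$ bounded above and away from zero;
2. $r(t)=\sum_{|m|\le D}r_me^{\mathrm im\omega t}$ is strictly positive, and $r_0=1$;
3. whenever $m\ne0$ and $r_m\ne0$, we have $M_0(u_j,m)=0$ for at least two indices $j\le k$;
4. the density (B.1) is standardised.

Conditions 1–3 make (B.1) a density with marginals $u_j$. Indeed, for $j\le k$ its $j$-th marginal is
$$u_j(t)\sum_mr_me^{\mathrm im\omega t}\prod_{i\le k,\ i\ne j}M_0(u_i,m)=u_j(t).$$
An admissible tuple is thus a system in the sense of Appendix B. Its moments with exponents $\kappa_j\le2$ are
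$$\int f(x)\prod_{j\le k}x_j^{\kappa_j}\,dx=\sum_mr_m\prod_{j\le k}M_{\kappa_j}(u_j,m). \tag{C.1}$$

### C.2. Two operations

In the next two lemmas we start from an admissible system of degree at most $D$, with density $f$.

**Lemma C.2 (modulation).** *Let $w_1,\dots,w_k$ be strictly positive trigonometric polynomials of mean one, and let $N>2D$. Multiply each $u_j(t)$ by $w_j(N\omega t)$. The new system is admissible, and $M_\kappa(u_j,m)$ is unchanged for $|m|\le D$. The new densities form an oscillating family with average $f$. If $w_j=1+\eta\cos$, the new factor satisfies $\hat u_j(N\omega)=\eta/2$.*

*Proof.* Write $w_j(y)=\sum_hw_{j,h}e^{\mathrm ihy}$. The new value of $M_\kappa(u_j,m)$ is $\sum_hw_{j,h}M_\kappa(u_j,m+hN)$. For $|m|\le D$ only $h=0$ contributes, and for $m=N$ only $h=-1$ contributes. Admissibility follows, using (C.1) for condition 4. The average is $f$ because each $w_j$ has mean one. ∎

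**Lemma C.3 (coupling).** *Let $0<\theta<1$, $Q=2D+1$ and $N>Q+2D$. Multiply $r(t)$ by $1+\theta\cos N\omega t$, and each $u_j(t)$, $j\le k$, by $1+\theta\cos Q\omega t\cos N\omega t$. The new system is admissible, and $r_m$ and $M_\kappa(u_j,m)$ are unchanged for $|m|\le D$. The new densities form an oscillating family with average*
$$p(x)=f(x)\Big(1+2^{-k}\theta^{k+1}\prod_{j\le k}\cos Q\omega x_j\Big),$$
*and $p\in\mathcal A$.*

*Proof.* The new $r$ has frequencies $m\omega$ with $m\in[-D,D]+\{0,\pm N\}$, and these three blocks are disjoint. The new value of $M_\kappa(u_j,m)$ is
$$M_\kappa(u_j,m)+\frac\theta4\sum_{\pm,\pm}M_\kappa(u_j,m\pm N\pm Q).$$
This equals the old value on the central block and vanishes on the other two. Admissibility follows from this and (C.1).

The formula for $p$ follows from $\int_{\mathbb T^k}\cos(\sum y_j)\prod\cos y_j\,dy=2^{-k}$, since every non-empty proper subproduct of these $k+1$ cosines has mean zero. The function $p$ is smooth and regular. By Lemma A.2 it is an $L^1$ limit of standardised densities dominated by a fixed multiple of $g$, so it is standardised.

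Suppose that densities $f^\ell$ in a fixed class $\mathcal P_{k'}$ tend to $p$ in $L^1$. Each $\log(f^\ell/f)$ is a sum of $k'+k+1$ ridge functions. Along a subsequence, their unit directions $b_i^\ell$ converge to vectors $b_i$. These sums converge locally in measure to
$$\Lambda(x)=\log\Big(1+2^{-k}\theta^{k+1}\prod_{j\le k}\cos Q\omega x_j\Big).$$

Since $k\ge2$, there is a non-zero $m\in(2\mathbb Z)^k\times\{0\}^{d-k}$ parallel to no $b_i$. Choose $h_i\perp b_i$ with $Q\omega m^\top h_i=\pi$, and let $h_i^\ell\to h_i$ be the projection of $h_i$ on $(b_i^\ell)^\perp$. Write $\Delta_hF=F(\cdot+h)-F$. The operator $\prod_i\Delta_{h_i^\ell}$ annihilates $\log(f^\ell/f)$. Since $\Lambda$ is continuous, passing to the limit gives $\prod_i\Delta_{h_i}\Lambda=0$.

Each $\Delta_{h_i}$ multiplies the Fourier coefficient at $Q\omega m$ by $-2$, so that coefficient of $\Lambda$ vanishes. However, only even powers in the series of the logarithm contribute to it. All their contributions are non-positive, and those of high order are negative. This is a contradiction. ∎

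### C.3. Imitating an arbitrary density

**Proposition C.1.** *Let $p=h\otimes\gamma^{\otimes(d-k)}$ be standardised and let $0<\delta<1$. For some $\omega$ there are admissible systems, with $r$ non-constant, whose densities form an oscillating family with average within $5\delta$ of $p$ in $L^1$.*

*Proof.* It suffices to work on $\mathbb R^k$.

*Step 1: mixtures with adjustable moments.* Call a density *simple* if it is a finite mixture of products of densities satisfying the hypothesis of Lemma C.1. Simple densities are dense, for the norm $\int(1+|x|^2)|\cdot|$, among densities with finite second moments. To see this, approximate by a histogram, smooth each uniform factor, and mix it with a small multiple of $\gamma$.

Let $\mu(q)$ be the vector of distinct moments of orders one and two of $q$, minus those of $\gamma^{\otimes k}$. Gaussian densities realise every value of $\mu$ near zero. Hence there are simple densities whose values of $\mu$ are the vertices of a simplex containing a ball $\{|z|\le R\}$. Their barycentric mixtures $P_z$ satisfy $\mu(P_z)=z$.

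Choose a simple $P$ with $\|P-h\|_1\le\delta$ and $|\mu(P)|\le\delta R/2$. In $(1-\delta)P+\delta P_z$, replace the finitely many univariate factors by their versions from Lemma C.1, with a common large $\omega$. This preserves $\mu$. For all $|z|\le R$, the resulting densities $h_z$ satisfy
$$\|h_z-h\|_1\le4\delta,\qquad|\mu(h_z)-\delta z|\le\delta R/2 .$$
Divide $\mathbb T$ into consecutive arcs whose measures are the mixture weights. Then
$$h_z(x)=\int_{\mathbb T}\prod_jp_{j,t}(x_j)\,dt,$$
where $p_{j,t}$ has degree zero and is constant in $t$ on each arc.

*Step 2: smoothing the mixture label.* Let $v_1,\dots,v_{k-1}$ be the canonical basis of $\mathbb Z^{k-1}$, and let $v_k=-\sum_{j<k}v_j$. Let $K=\sum_mK_me^{\mathrm im^\top y}$ be a strictly positive, even, non-constant trigonometric polynomial of mean one on $\mathbb T^{k-1}$. Put
$$h_{z,K}(x)=\int_{\mathbb T^k}K^{*(k+1)}\Big(\sum_jt_jv_j\Big)\prod_jp_{j,t_j}(x_j)\,dt .$$
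This is a mixture of finitely many fixed products, with weights continuous in $z$.

Let $K$ run through an approximate identity, for instance products of Fejér kernels mixed with a vanishing constant. The argument of $K^{*(k+1)}$ is $(t_j-t_k)_{j<k}$, and the number of arcs is bounded. Thus all the $t_j$ lie in the same arc with probability tending to one, uniformly in $z$. We may therefore fix $K$ such that
$$\|h_{z,K}-h_z\|_1\le\delta,\qquad|\mu(h_{z,K})-\delta z|\le\delta R\qquad(|z|\le R).$$
Brouwer's theorem, applied to $z\mapsto z-\mu(h_{z,K})/\delta$, gives a point $z$ for which $h_{z,K}$ is standardised. Fix this point.

*Step 3: the system.* Choose $b\in\mathbb Z^{k-1}$ such that $m\mapsto m^\top b$ is injective on $\{m:K_m\ne0\}$. For $N\ge1$ define
$$r(s)=K(N\omega sb),\qquad u_j(s)=\int_{\mathbb T}p_{j,t}(s)K(N\omega sb-tv_j)\,dt .$$
The functions $\pi_{j,m}=\int p_{j,t}e^{-\mathrm itm^\top v_j}dt$ have degree zero, and
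$$u_j(s)=\sum_mK_me^{\mathrm iN\omega(m^\top b)s}\pi_{j,m}(s).$$
Hence $u_j$ has finite degree. Whenever $K_m\ne0$,
$$M_\kappa(u_j,Nm^\top b)=K_m\int s^\kappa\pi_{j,-m}(s)\,ds. \tag{C.2}$$
For $\kappa=0$ the right side is $K_m\mathbf 1\{m^\top v_j=0\}$. Taking $m=0$ shows that $u_j$ is a density, so conditions 1 and 2 hold. If $m\ne0$, the numbers $m^\top v_j$ sum to zero and are not all zero. At least two are non-zero, which is condition 3.

The densities (B.1) form an oscillating family with average
$$\sum_mK_m^{k+1}\prod_j\pi_{j,-m}(x_j)=h_{z,K}(x).$$
By (C.1) and (C.2), they have the same moments of orders one and two as $h_{z,K}$. This is condition 4. ∎

### C.4. Forcing the path of the algorithm

**Proposition C.2.** *Consider an admissible system bounded by $B_0\ge2$, with $r$ non-constant and density $f^0$. There is $B$, depending only on $B_0$ and $k$, such that the following hold.*

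*(a) For every test $\psi_n$ and every $\delta>0$, there is a system bounded by $B$, with the same $r$, whose density $f$ belongs to $\mathcal S^*_{k+1}$ and satisfies $E_f\psi_n\ge E_{f^0}\psi_n-\delta$.*

*(b) For every sequence of tests $(\psi_n)$, there is $f\in\mathcal S^*_{k+1}$ with*
$$\limsup_nE_f\psi_n\ge\pi^*:=\inf_{p\in\mathcal A}\limsup_nE_p\psi_n .$$

*Proof.* We construct a random density, every outcome of which lies in $\mathcal S^*_{k+1}$. In case (b), put $\delta=1$ and $n_0=1$.

*Step 1: constants.* For $j=k,k-1,\dots,1$, in this order, define
$$A_j=2B_0^k\prod_{j<i\le k}\frac2{\sigma_i},\qquad\sigma_j=\frac1{8B_0(A_j+2)} .$$
Put $B=4B_0/\sigma_1$ and $\eta_\ell=2^{-\ell}/(8k+8)$ for $\ell\ge1$. Choose a non-increasing positive sequence $\varepsilon_\ell\le\varepsilon(B,\eta_\ell/2)$, with $\varepsilon$ as in Lemma B.1.

Choose $s_0\in(0,1]$ with $s_0+\operatorname{osc}(r,s_0)\le\varepsilon_1/2$. Let $S_j,w_j$ be given by Lemma A.3 for $\sigma=\sigma_j$ and $\zeta=\zeta(B,s_0/\sqrt{2d},\sigma_j)$.

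*Step 2: the stages.* At stage $0$, apply Lemma C.2 with these $w_j$, and call the integer used $N_0$. Stage $\ell\ge1$ has three parts, the first of which is performed only in case (b).

1. Choose a positive $\theta_\ell\le\min\{\eta_\ell,\ 2^{-\ell-2}\varepsilon_\ell/B,\ 2^{-\ell-2}/n_{\ell-1}\}$. Let $p_\ell\in\mathcal A$ be the average in Lemma C.3 for the current system and $\theta=\theta_\ell$. It does not depend on $N$. Choose $n_\ell>n_{\ell-1}$ with $E_{p_\ell}\psi_{n_\ell}\ge\pi^*-2^{-\ell}$. Then perform the operation of Lemma C.3.
2. Choose $0<s_\ell\le s_{\ell-1}/2$ with $s_\ell+\operatorname{osc}(r,s_\ell)\le\varepsilon_{\ell+1}/2$ for the current $r$.
3. Apply Lemma C.2 with all $k$ polynomials equal to $1+\eta_\ell\cos$, and with $\lambda_\ell:=N\omega\ge1/s_\ell$.

We increase the degree bound $D$ after each operation. In every operation, $N$ is drawn uniformly from $\{T+1,\dots,2T\}$, where $T$ depends on the earlier draws. We take $T$ large enough to meet the requirements on $N$. At stage $\ell$ we also require the bound in Lemma A.2 to be at most $\delta2^{-\ell-2}$, for the sample size $n$ in case (a) and for all sizes up to $n_\ell$ in case (b).

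*Step 3: the limit.* Stages $\ell\ge1$ change the logarithm of each factor by at most $4\sum_\ell\eta_\ell=1/(2k+2)$ in total. They therefore change any product of the $k+1$ factors by a ratio in $[1/2,2]$. The functions $r$ and $u_j/\gamma$ converge uniformly. By dominated convergence, the limit is a system bounded by $B$. Let $f$ be its density.

Both operations preserve the coefficients up to the current degree. Hence the limiting $r$ is non-constant, and
$$\hat u_j(\lambda_\ell)=\eta_\ell/2\qquad(j\le k,\ \ell\ge1). \tag{C.3}$$
After $s_{\ell-1}$ has been chosen, $r$ changes by at most $B\sum_{\ell'\ge\ell}\theta_{\ell'}\le\varepsilon_\ell/4$, and in case (a) it does not change at all. Thus
$$s_{\ell-1}+\operatorname{osc}(r,s_{\ell-1})\le\varepsilon_\ell . \tag{C.4}$$

*Step 4: the minimisers.* Fix $j\le k$. First let $a=e_j+\tau$ with $\tau\perp e_j$ and $0<|\tau|\le s_0$. Choose $\ell\ge1$ with $s_\ell\le|\tau|\le s_{\ell-1}$. By (C.3), (C.4) and Lemma B.1, $J_j(a)>J_j(e_j)$.

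The criterion is invariant under rescaling of $a$. Every remaining direction other than that of $e_j$ is represented by a unit vector $a$ with $\max_{i\ne j}|a_i|\ge s_0/\sqrt{2d}$. Put $E=\{x:N_0\omega x_j\in S_j\}$. Lemma B.2 gives
$$\int_ER_aq^{j-1}\le2\sigma_j\le\frac1{A_j+2}.$$
We have $u_j(t)\le2B_0w_j(N_0\omega t)\gamma(t)$. By (A.1), the image of $\gamma$ under $t\mapsto N_0\omega t\in\mathbb T$ has density at most $2$. Consequently
$$\int_{E^c}f\le4B_0\int_{S_j^c}w_j\le8B_0\sigma_j=\frac1{A_j+2}.$$
Finally, $f/q^j=r\prod_{j<i\le k}(u_i/\gamma)$ lies in $[1/A_j,A_j]$. Lemma A.1 yields
$$J_j(a)\ge\Phi_{A_j+1}>\Phi_{A_j}\ge J_j(e_j).$$
By (B.2), $f\in\mathcal S^*_{k+1}$ for every outcome of the draws.

*Step 5: rejection probabilities.* Write $\mathbb E$ for expectation over the draws. For each sample size, the rejection probability is bounded and continuous in the density for the $L^1$ norm, so we may pass to the limit under $\mathbb E$.

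In case (a), the draw at stage $\ell$ changes the expected rejection probability by at most $\delta2^{-\ell-2}$. Thus $\mathbb E\,E_f\psi_n\ge E_{f^0}\psi_n-\delta$, and some outcome proves (a).

In case (b), put $V_\ell=E_f\psi_{n_\ell}$ and condition on the draws before stage $\ell$. These determine $p_\ell$ and $n_\ell$. After the first draw of stage $\ell$, the expected rejection probability of $\psi_{n_\ell}$ is within $2^{-\ell-2}$ of $E_{p_\ell}\psi_{n_\ell}$. Each later draw, at a stage $\ell'\ge\ell$, adds an averaging error of at most $2^{-\ell'-2}$. For $\ell'>\ell$, passing from the current density to $p_{\ell'}$ adds at most $n_\ell\theta_{\ell'}\le2^{-\ell'-2}$. Summing these errors gives
$$\mathbb EV_\ell\ge\pi^*-2^{2-\ell}.$$
Fatou's lemma applied to $1-V_\ell$ gives $\mathbb E\limsup_\ell V_\ell\ge\pi^*$. Some outcome therefore has $\limsup_\ell V_\ell\ge\pi^*$. Since $n_\ell\to\infty$, this proves (b). ∎

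## Appendix D. Proofs

**Proof of Proposition 3.1.** Write $f=g\prod_{j\le k}r_j(a_j^\top x)$, with unit vectors $a_j$ and $r_1=f_{a_1}/\gamma$. This shows that $f\in\mathcal C_k$. If the directions do not span $\mathbb R^d$, then $f\in\mathcal N$. If they are all parallel, then $f\in\mathcal I_1$.

It remains to treat linearly independent directions with $k=2$ or $k=d$. Let $V=\operatorname{span}(a_2,\dots,a_k)$. Write $a_1=cb+c'v$, where $b\in V$ and $v\perp V$ are unit vectors and $c'\ne0$. The function
$$q=f/r_1(a_1^\top x)=g\prod_{j\ge2}r_j(a_j^\top x)$$
is a density with $q_{a_1}=\gamma$. Under $q$, the variable $v^\top X$ is standard normal and independent of $b^\top X$.

Suppose that $c\ne0$. Then $e^{-\lambda^2/2}=\hat q_b(c\lambda)e^{-c'^2\lambda^2/2}$, so $q_b=\gamma$. The projection of $q$ on $\operatorname{span}(b,v)$ is therefore standard normal. Multiplication by $r_1(a_1^\top x)$ leaves the direction of this plane orthogonal to $a_1$ standard normal, so $f\in\mathcal N$. When $k=2$, the identity $q_b=\gamma$ also gives $r_2=1$, so $f\in\mathcal I_1$.

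Suppose that $c=0$. Then $f$ is the product of $f_{a_1}$ and a density $f'$ on $a_1^\perp$. The remaining replacements take the standard normal density on $a_1^\perp$ to $f'$. For $k=2$ this gives $f\in\mathcal I_2$. For $k=d$, induction on the dimension gives $f\in\mathcal I_d\cup\mathcal N$, dimension one being trivial. ∎

**Proof of Theorem 3.1.** Let $\rho(P,P')$ be the supremum of $|P(H)-P'(H)|$ over half-spaces $H$, and let $\mathbb P_n$ be the empirical measure. The Vapnik–Chervonenkis inequality gives $E_f\rho(\mathbb P_n,f)\le C\sqrt{d/n}$ for every density $f$, with a universal constant $C$ (Devroye and Lugosi, 2001, Chapters 3–4). Reject when
$$\inf_{f\in\mathcal S_k}\rho(\mathbb P_n,f)>C\alpha^{-1}\sqrt{d/n}.$$
The infimum is measurable because $\mathcal S_k$ is separable in $L^1$. Markov's inequality gives level $\alpha$. The power tends to one whenever $\inf_{f\in\mathcal S_k}\rho(p,f)>0$.

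By the Cramér–Wold theorem, convergence in $\rho$ implies weak convergence. The classes $\mathcal C_k$, $\mathcal I_k$ and $\mathcal N$ are weakly closed among densities. Indeed, orthonormal frames converge along a subsequence, and independence and standard normality pass to weak limits. Proposition 3.1 now gives the stated alternatives. The positive members of $\mathcal I_2$ lie in $\mathcal P_2$, so none belongs to $\mathcal A$. ∎

**Proof of Theorem 3.2.** After a rotation, $p=h\otimes\gamma^{\otimes(d-k)}$. Proposition C.1 gives an oscillating family $(f_N)$ whose average $\bar f$ satisfies $E_{\bar f}\psi_n\ge E_p\psi_n-5n\delta$. By Lemma A.2, some $N$ satisfies $E_{f_N}\psi_n\ge E_{\bar f}\psi_n-\delta$. Proposition C.2(a) then gives $f\in\mathcal S^*_{k+1}$ with
$$E_f\psi_n\ge E_p\psi_n-(5n+2)\delta .$$
Let $\delta\to0$. ∎

**Proof of Theorem 3.3.** Take $k=2$. Proposition C.1 supplies an admissible system with $r$ non-constant. Apply Proposition C.2(b). ∎

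**Proof of Theorem 3.4.** *Lower bound.* Take $k=d$, and start from the admissible system $r=1$, $u_j=\gamma^\omega$ given by Lemma C.1. Lemma C.3 with $\theta=1/2$ gives an oscillating family $(f_N)$ with average $p\in\mathcal A$. Its systems have a common bound $B_0$. For $N\le2T$, the factor $r=1+\frac12\cos N\omega t$ is $T\omega$-Lipschitz.

Put $T=\lfloor L/\omega\rfloor$ and take $B$ from Proposition C.2. By part (a) of that proposition, a test of level $1/4$ on $\mathcal T(B,L)$ satisfies $E_{f_N}\psi_n\le1/4$ for $T<N\le2T$. Lemma A.2 gives $E_p\psi_n\le1/4+C^n/\sqrt T$. Power $3/4$ therefore requires $n\ge c\log L$ for large $L$.

*Upper bound.* Enlarge $B$ so that the marginals $p_j$ of $p$ satisfy $p_j\le B\gamma$. We claim that there is $\eta>0$ such that
$$\sup_{|\xi|\le L/\eta}|\hat f(\xi)-\hat p(\xi)|\ge\eta\qquad\text{for all }L\ge2\text{ and }f\in\mathcal T(B,L). \tag{D.1}$$
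Otherwise there are $L_\ell\ge2$ and $f^\ell=r^\ell\prod_jf_j^\ell\in\mathcal T(B,L_\ell)$ with $|\hat f^\ell-\hat p|\le1/\ell$ on $\{|\xi|\le\ell L_\ell\}$.

Let $\chi$ be the density proportional to $(\sin(t/8)/t)^4$. It has a finite first moment, and $\hat\chi$ is supported in $[-1/2,1/2]$. With $\chi_\ell(t)=\ell L_\ell\,\chi(\ell L_\ell t)$, we have $\|r^\ell-r^\ell*\chi_\ell\|_\infty=O(1/\ell)$.

Fix $\xi$ and telescope the difference $\prod f_j^\ell-\prod p_j$. Up to an error $O(1/\ell)$, the Fourier transform at $\xi$ of $f^\ell-r^\ell(\sum x_j)\prod p_j$ is a sum of $d$ integrals $\int r^\ell\Psi_j$. Here $\Psi_j$ is a convolution with
$$\hat\Psi_j(\lambda)=\hat\chi_\ell(\lambda)\,(\hat f_j^\ell-\hat p_j)(\lambda+\xi_j)\prod_{i<j}\hat p_i(\lambda+\xi_i)\prod_{i>j}\hat f_i^\ell(\lambda+\xi_i).$$
For $\ell\ge|\xi|$, Plancherel's theorem gives $\|\Psi_j\|_2\le B/\ell$. Also $\int|t|\,|\Psi_j(t)|\,dt$ is bounded in $\ell$. Hence $\|\Psi_j\|_1\to0$.

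The Fourier transforms of $r^\ell(\sum x_j)\prod p_j$ therefore converge pointwise to $\hat p$. Take a weak-* limit $r$ of a subsequence of $(r^\ell)$ in $L^\infty(\mathbb R)$. Then $p=r(\sum x_j)\prod p_j\in\mathcal P_{d+1}$, which contradicts $p\in\mathcal A$. This proves (D.1).

Characteristic functions of standardised densities are $1$-Lipschitz. Take an $\eta/4$-net of the ball in (D.1) with $O(L^d)$ points. Every null density satisfies $|\hat f-\hat p|\ge\eta/2$ at some point of the net. Reject when the empirical characteristic function is within $\eta/4$ of $\hat p$ on the whole net. By Hoeffding's inequality and a union bound, $O(\log L)$ observations make both error probabilities at most $1/4$. ∎
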